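# Substructures Cannot Replace Depth in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph neural networks whose layers aggregate over all copies of a family of substructures, as PATH-WL does with paths. Previous lower bounds for such networks fix the size of the substructures. We remove this restriction with $\mathcal F$-WL, a color refinement algorithm that sees every colored copy of every graph in a class $\mathcal F$, together with shortest path distances. For hereditary $\mathcal F$, we prove that a fixed number of iterations decides isomorphism if and only if $\mathcal F$ contains all graphs. Every other hereditary class needs $\Omega(\log n)$ iterations merely to catch up with 1-WL, and remains incomplete at every fixed depth even if $k$-WL is run to convergence between iterations. If $\mathcal F$ omits a single forest, no number of iterations suffices.

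## 1. Introduction

We ask which *substructures* can make a graph neural network (GNN) complete, that is, able to separate all non-isomorphic graphs. Graziani et al. (2024) introduced PATH-WL, which recolors each node by the multiset of colored paths that start at it. They showed that one iteration already separates many graphs on which the Weisfeiler-Leman test (1-WL) fails, and that long paths escape every fixed level of the $k$-WL hierarchy. They also found nodes that 1-WL separates but one iteration over short paths does not.

Their results leave open how far this approach can go. Paths could be arbitrarily long, and could be replaced by trees, planar graphs or triangle-free graphs. One layer then sees the entire input, so locality arguments do not apply. It can also solve NP-hard problems, and is not bounded by any $k$-WL. One might therefore hope that a few layers over a rich enough family are complete. We show that they never are, as soon as the family avoids one induced subgraph.

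**Related work.** Node-based architectures use paths (Michel et al., 2023; Graziani et al., 2024), cycles (Paolino et al., 2024) or precomputed pattern counts (Bouritsas et al., 2022; Barceló et al., 2021). The limitations proved in these works concern patterns of bounded size. In graph theory, non-isomorphic graphs are known with equal node-wise counts of paths of all lengths (Mel'nikov & Dobrynin, 2000), and with equal counts of all subgraphs on a prescribed fraction of the nodes (Nýdl, 1992). Those results count once and do not feed the outcome back as a coloring.

Unbounded families are better understood for *homomorphisms*. Homomorphism counts from graphs of bounded degree (Roberson, 2022), or from a proper immersion-closed class (Jiménez et al., 2026), are incomplete. Those from 2-degenerate graphs (Dvořák, 2010), or from graphs without a topological $K_5$ minor (Neuen & Seppelt, 2026), are complete.

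Our proofs borrow several classical ideas: parity twists (Cai et al., 1992), signed counting under a permutation group (see Alon et al., 1989), gadgets that realize a given permutation group (Bouwer, 1969), rooted products (Godsil & McKay, 1978), and composition arguments in the style of Feferman & Vaught (1959).

**Main contributions.** We determine exactly which hereditary classes are complete at bounded depth, and prove a logarithmic depth lower bound for all others. A logarithmic bound persists when unlimited $k$-WL refinement is allowed between iterations. We also prove that a class which is complete at unbounded depth must contain every forest. The main ingredient is a construction that delays the refinement by one iteration and can be composed with itself indefinitely.

## 2. Preliminaries

**Graph theory.** Graphs are finite and simple. They may carry node features, which isomorphisms must preserve. We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for an indicator, and $\operatorname{dist}$ for the shortest path distance. An **embedding** of $F$ in $G$ is an injective map $V(F)\to V(G)$ that sends edges to edges. A graph is **$B$-free** if it has no induced subgraph isomorphic to $B$. A class is **hereditary** if it is closed under isomorphism and induced subgraphs, and **proper** if it omits some graph.

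**Weisfeiler-Leman test.** Like Graziani et al., we use oblivious $k$-WL, so 2-WL and 1-WL separate the same graphs.

The *bijective $k$-pebble game* is played on two colored graphs with $k$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator names a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator wins if she can ensure forever that the pebbles define a color-preserving isomorphism of induced subgraphs. We then write $\equiv_k$. We use two known facts (Cai et al., 1992; Hella, 1996), for $k\ge2$.

- **(W1)** Two graphs are $k$-WL-equivalent exactly if they are $\equiv_k$. The tuples $(v,\dots,v)$ and $(w,\dots,w)$ have the same stable color exactly if Duplicator wins starting with a pair on $v,w$. We call this color the **$k$-type** of $v$. Graphs that share a $k$-type are $\equiv_k$.
- **(W2)** There are non-isomorphic colored graphs $X_0\equiv_k X_1$ with $O(k)$ nodes.

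## 3. $\mathcal F$-WL: A Substructure-Based WL Test

In this section, we extend PATH-WL from paths to an arbitrary class $\mathcal F$, with no bound on the size of the patterns.

**Definition 3.1 (Census).** A *colored pattern* is a graph $F\in\mathcal F$ with a node coloring $\gamma$. The *census* $\operatorname{Cen}(G,c)$ of a graph $G$ with coloring $c$ records, for every colored pattern $(F,\gamma)$, the number of embeddings $\varphi$ of $F$ in $G$ with $c\circ\varphi=\gamma$.

**Definition 3.2 ($\mathcal F$-WL).** Let $c^{0}$ be the node features. With an injective function $\mathsf{HASH}$, set
$$c^{j+1}(v)=\mathsf{HASH}\Big(c^{j}(v),\ \operatorname{Cen}\big(G,(c^{j},\operatorname{dist}(v,\cdot))\big)\Big).$$
Two graphs are *distinguished by $L$ iterations* if their multisets of colors $c^L$ differ.

We also consider a stronger variant.

**$(\mathcal F,k)$-WL.** Before the first iteration and after each iteration, run $k$-WL to convergence on the current colored graph, and replace every node color by its $k$-type. These runs do not count as iterations. Only node colors are passed on, since with pair colors even edgeless patterns would reveal the adjacency matrix.

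*Remark 3.3.* Let $\mathcal F$ contain all paths. The path multiset of $v$ can be read from the paths in the census whose first node is at distance $0$ from $v$. Hence $\mathcal F$-WL refines $d$-PATH-WL$^\ell$, iteration by iteration, for all $d$ and $\ell$. It likewise refines the loopy test of Paolino et al. (2024). Message passing on precomputed node-level counts of patterns from $\mathcal F$ is refined by one iteration of $(\mathcal F,2)$-WL.

## 4. The Discriminative Power of Substructures

We now state our results, which Table 1 summarizes. Section 4.1 compares $\mathcal F$-WL with 1-WL, Section 4.2 adds $k$-WL, and Section 4.3 treats unbounded depth. All graphs in the three theorems are connected and have no node features.

*Table 1: Summary for hereditary classes $\mathcal F$ and graphs with at most $n$ nodes.*

| Result | Requirement | Reference |
|---|---|---|
| $\mathcal F$-WL needs $\Omega(\log n)$ iterations to match 1-WL | $\mathcal F$ proper | Thm. 4.1 |
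| $(\mathcal F,k)$-WL is incomplete for $\Omega(\log n/\log k)$ iterations | $\mathcal F$ proper | Thm. 4.2 |
| Some fixed depth is complete | iff $\mathcal F$ is all graphs | Cor. 4.3 |
| The stable coloring is incomplete | $\mathcal F$ omits a forest | Thm. 4.5 |

### 4.1. No Fixed Depth Is Enough

Our first result shows that, in the worst case, a layer over patterns of unbounded size is worth only a constant number of ordinary message-passing layers.

**Theorem 4.1.** *For every proper hereditary class $\mathcal F$ there is a constant $C$ with the following property. For every $L\ge1$ there are graphs $G,H$ with at most $C^L$ nodes such that*

1. *$L$ iterations of $\mathcal F$-WL do not distinguish $G$ and $H$;*
2. *$6L+9$ iterations of 1-WL distinguish them.*

*Proof sketch.* Suppose that two rooted graphs $R_0,R_1$ look alike from outside for $h$ iterations. Attach one of them to each node of a host graph, so that each host node carries a hidden bit. If the colors of the host are already its orbits, its nodes learn nothing during those $h$ iterations. The next census then depends only on the census of the host colored by orbits and bits.

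We construct a host with two non-isomorphic bit assignments for which this census is the same. The host contains many blocks, all isomorphic, and the bits turn them into different labeled graphs. The pattern counts of these labeled graphs are linearly dependent. A gadget records only the parity of their order, so the difference of the two censuses is a sum of vanishing determinants. We obtain a pair that is hidden for $h+1$ iterations, and repeat. The full proof is in Appendices A.1–A.5. □

### 4.2. Adding the $k$-WL Hierarchy

The graphs of Theorem 4.1 can be separated by adding ordinary layers. In general, neither ordinary nor higher-order layers close the gap.

**Theorem 4.2.** *For every proper hereditary class $\mathcal F$ there is a constant $C$ such that, for all $L\ge1$ and $k\ge2$, some non-isomorphic graphs with at most $(Ck)^{8L}$ nodes are not distinguished by $L$ iterations of $(\mathcal F,k)$-WL.*

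*Proof sketch.* We alternate the previous host with a second one, whose bits encode graphs that $k$-WL cannot separate. This stops $k$-WL from carrying newly revealed bits to the next level. See Appendix A.5. □

**Corollary 4.3.** *For a hereditary class $\mathcal F$, the following are equivalent:*

1. *for some fixed $L$ and $k$, $L$ iterations of $(\mathcal F,k)$-WL distinguish all non-isomorphic graphs;*
2. *one iteration of $\mathcal F$-WL does so;*
3. *$\mathcal F$ contains all graphs.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Theorem 4.2. Under (3), two graphs that one iteration does not distinguish embed in each other with their features. They are therefore isomorphic. □

*Remark 4.4.* Injectivity is essential. The 2-degenerate graphs form a proper hereditary class, yet graphs with equal homomorphism counts from all of them are isomorphic (Dvořák, 2010). For this class, one layer over homomorphisms is complete, while no fixed number of layers over embeddings is. Forbidding repeated nodes, which lets paths see what walks cannot, can thus also destroy completeness.

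### 4.3. Every Forest Is Needed

For many classes we can remove the bound on the number of iterations.

**Theorem 4.5.** *If a hereditary class $\mathcal F$ omits a forest, then there are non-isomorphic graphs that $\mathcal F$-WL does not distinguish after any number of iterations.*

*Proof sketch.* Take many copies of a tree $T\notin\mathcal F$, so that each edge of $T$ becomes a perfect matching. Gadgets ensure that the isomorphism type depends exactly on the total parity of these matchings, and that the initial colors are orbits. A pattern misses an edge in every copy of $T$, and hence two edges of the same matching. Exchanging their endpoints changes the parity but preserves the embedding. See Appendix A.6. □

The theorem applies to graphs of bounded degree or pathwidth, to interval graphs, and to claw-free graphs. The last class alone contains all paths, cycles and cliques.

## 5. Conclusion and Future Work

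We showed that no proper hereditary class of substructures yields a complete node-based GNN of fixed depth. Unbounded pattern size, distance encodings and intermediate $k$-WL refinement do not change this. At unbounded depth, completeness requires all forests.

**Limitations.** The results are worst-case, and the constant $C$ grows very quickly with the omitted graph. They concern copies that need not be induced, and do not cover architectures that keep states on the substructures themselves.

**Future work.** We do not settle unbounded depth for proper classes that contain all forests. In particular, it remains open whether color refinement over embedded forests decides isomorphism.

## A. Proofs

### A.1. Conventions and rooted products

If a coloring $c'$ is a function of $c$, then $\operatorname{Cen}(G,c')$ is obtained from $\operatorname{Cen}(G,c)$ by summation. We call this *recoloring*. It follows by induction that enlarging $\mathcal F$ refines every coloring of both algorithms.

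Every graph is an induced subgraph of a connected graph with at least two nodes. We may therefore fix such a graph $B$ and **let $\mathcal F$ be the class of all $B$-free graphs**. This class contains $K_1$ and is closed under adding isolated nodes.

We treat the *plain* algorithm $\mathcal F$-WL and the *interleaved* algorithm $(\mathcal F,k)$-WL together. Let $b^0$ be the features, and let $b^{j+1}$ be the result of applying the update of Definition 3.2 to $c^j$. In the plain case $c^j=b^j$. In the interleaved case $c^j(v)$ is the $k$-type of $v$ in $(G,b^j)$. In both cases, each coloring in the sequence $b^0,c^0,b^1,c^1,\dots$ determines the earlier ones.

Given a graph $W$ and rooted graphs $R_x$ for $x\in V(W)$, their *rooted product* is the disjoint union of the $R_x$, with an edge between the roots of $R_x$ and $R_y$ for each $xy\in E(W)$.

**Lemma A.1.** *Let the $R_x$ be colored, with a fixed set of colors used for the roots and for no other nodes. Then the census of the rooted product is a function of $\operatorname{Cen}\big(W,\ x\mapsto\operatorname{Cen}(R_x)\big)$.*

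*Proof.* Fix a colored pattern $(F,\gamma)$, and let $Z$ be the set of its nodes with a root color. A color-preserving embedding partitions $V(F)$ according to the graph $R_x$ in which each node lands. In this partition $\mathcal P$, each part contains at most one node of $Z$, and every edge between different parts has both ends in $Z$.

For any partition with these two properties, the quotient $F/\mathcal P$ is $F[Z]$ together with isolated nodes. It therefore lies in $\mathcal F$. The number of embeddings that induce $\mathcal P$ is
$$\sum_{\psi}\ \prod_{S\in\mathcal P}\#\{\text{color-preserving embeddings of }F[S]\text{ in }R_{\psi(S)}\},$$
where $\psi$ ranges over the embeddings of $F/\mathcal P$ in $W$. Since $F[S]\in\mathcal F$, each factor is an entry of $\operatorname{Cen}(R_{\psi(S)})$. The stated census of $W$ therefore determines the sum. □

The next lemma lets us use features freely. Let $G,H$ be connected graphs with $n\ge2$ nodes each, and number their features by integers in $[2n]$. Form $G^+$ and $H^+$ by attaching $f$ leaves to each node of feature $f$ and erasing all features. These graphs have at most $3n^2$ nodes.

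**Lemma A.2.** *If $L$ iterations do not distinguish $G,H$, then they do not distinguish $G^+,H^+$. If $G\not\cong H$, then $G^+\not\cong H^+$. If $t$ iterations of 1-WL distinguish $G,H$, then $t+2$ iterations distinguish $G^+,H^+$.*

*Proof.* The new leaves are the only nodes of degree one. Two iterations of 1-WL thus recover the original nodes and their features, which proves the last two claims.

For a node $w$ of $G^+$ or $H^+$, let $\bar w$ be the original node at the center of its star, and let $\ell(w)$ indicate whether $w$ is a leaf. We show that $b^j(w)$ is a function of $(b^j(\bar w),\ell(w))$, and $c^j(w)$ is a function of $(c^j(\bar w),\ell(w))$. Here the colors of $\bar w$ are computed in the original graph, and the functions are the same for $G$ and $H$. The claim for $b^0$ is trivial.

The step from $b^j$ to $c^j$ needs an argument only in the interleaved case. Duplicator follows her strategy on the original graphs, and maps the $i$th leaf of a node to the $i$th leaf of its image. Leaves of one star are interchangeable, so initially pebbled leaves may be assumed to have the same index.

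For the step from $c^j$ to $b^{j+1}$, color each node $z$ by $(c^j(\bar z),\ell(z),\operatorname{dist}(w,z))$. The colored star at an original node $y$ is determined by $c^j(y)$, $\operatorname{dist}(\bar w,y)$ and $\ell(w)$. By Lemma A.1, the census of the whole graph is determined by $b^{j+1}(\bar w)$ and $\ell(w)$. Recoloring completes the step.

Finally, $c^L(\bar w)$ determines the number of leaves at $\bar w$. Equal color multisets on $G,H$ thus give equal color multisets on $G^+,H^+$. □

### A.2. Linearly dependent copies of a symmetric graph

For graphs on the same node set, $D\subseteq A$ means $E(D)\subseteq E(A)$.

**Definition A.3.** Let $Q$ be a nonempty graph. A *$Q$-null family* consists of a nonempty finite set $U$, a coloring $\theta$ of $U$ by *types*, distinct graphs $A_1,\dots,A_r$ on $U$, and reals $a_1,\dots,a_r$, not all zero, such that:

- **(N1)** for all $i,i'$ and all $x,x'\in U$ of the same type, some type-preserving isomorphism $A_i\to A_{i'}$ maps $x$ to $x'$;
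- **(N2)** $\sum_i a_i\,\mathbf 1[D\subseteq A_i]=0$ for every $Q$-free graph $D$ with node set $U$.

Condition (N2) will make determinants vanish. Condition (N1) keeps the refinement from seeing differences between the $A_i$, and is what allows the construction to be iterated.

**Lemma A.4.** *Every nonempty graph $Q$ has a $Q$-null family. If $Q$ has at least two nodes, it has one with $r\ge3$.*

*Proof.* We use induction on $|V(Q)|$. For $Q=K_1$, take $|U|=r=a_1=1$, so that (N2) is vacuous.

Otherwise, choose $v\in V(Q)$ and a $(Q-v)$-null family. Let $\Gamma$ be the group of type-preserving permutations of $U$. By (N1), the $A_i$ lie in one $\Gamma$-orbit. Adding graphs with coefficient zero, we may assume that they form the whole orbit.

*Construction.* Let $q=2^{|U|}$ and let $m$ be a positive multiple of $q$. Let $\Omega$ be the set of maps $\tau:[m]\to2^U$ that take each value exactly $m/q$ times. Its size is the largest of at most $(m+1)^q$ multinomial coefficients with sum $q^m$. Hence $|\Omega|\ge q^m/(m+1)^q$.

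The group $\Gamma$ acts on $\Omega$ by $(g\tau)(y)=g(\tau(y))$. The action is free, because every singleton is a value of $\tau$. Let $\Omega_0$ be a set of orbit representatives, and choose $m$ so large that
$$|\Omega_0|=|\Omega|/|\Gamma|>q(q-1)^m.$$
In particular, $|\Omega_0|\ge3$. The right-hand side bounds the number of non-surjective maps $\nu:[m]\to2^U$. Write $\nu\subseteq\tau$ if $\nu(y)\subseteq\tau(y)$ for all $y$. Since there are more unknowns than equations, there are reals $w_\tau$, not all zero, with
$$\sum_{\tau\in\Omega_0}w_\tau\,\mathbf 1[\nu\subseteq\tau]=0\qquad\text{for every non-surjective }\nu.\tag{1}$$

Put $I=[r]\times\Omega_0$ and $U'=[m]\sqcup(I\times U)$. The nodes of $[m]$ share a new type, and $(j,x)$ has type $\theta(x)$. For a permutation $\sigma$ of $I$, define a graph $A'_\sigma$ on $U'$ as follows. If $\sigma(j)=(i,\tau)$, the *block* $\{j\}\times U$ carries a copy of $A_i$, and $y\in[m]$ is adjacent to $(j,x)$ exactly if $x\in\tau(y)$. There are no other edges. These $|I|!\ge3$ graphs are distinct. We give $A'_\sigma$ the coefficient $\operatorname{sgn}\sigma$.

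*Condition (N1).* Permuting blocks gives type-preserving isomorphisms between all the $A'_\sigma$. It remains to show that the type-preserving automorphisms of $A'_{\rm id}$ are transitive on each type.

Let $\rho$ be a permutation of $[m]$. For $j=(i,\tau)\in I$, there is a unique $g_j\in\Gamma$ with $\tau':=g_j\tau\rho^{-1}\in\Omega_0$. Write $g_jA_i=A_{i'}$ and $j'=(i',\tau')$. The set $I$ represents the $\Gamma$-orbits on $\{A_1,\dots,A_r\}\times\Omega$, and the action of $\rho$ commutes with that of $\Gamma$. Hence $j\mapsto j'$ is a bijection. Moreover, $x\in\tau(y)$ if and only if $g_jx\in\tau'(\rho y)$. Therefore
$$y\mapsto\rho y,\qquad (j,x)\mapsto(j',g_jx)$$
is a type-preserving automorphism.

These automorphisms are transitive on $[m]$. Now let $((i,\tau),x)$ and $((i',\tau'),x')$ be any two block nodes of the same type. By (N1) for the old family, some $g\in\Gamma$ satisfies $gA_i=A_{i'}$ and $gx=x'$. Since $g\tau$ and $\tau'$ take each value equally often, some $\rho$ satisfies $g\tau\rho^{-1}=\tau'$. The automorphism associated with $\rho$ maps the first node to the second.

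*Condition (N2).* Let $D$ be a $Q$-free graph on $U'$. If it has an edge inside $[m]$ or between two blocks, no $A'_\sigma$ contains it. Otherwise, let $D_j$ be the graph that $D$ induces on block $j$, and let $\nu_j(y)\subseteq U$ be the neighborhood of $y$ in that block. Then
$$\sum_\sigma\operatorname{sgn}\sigma\;\mathbf 1[D\subseteq A'_\sigma]=\det M,\qquad M_{j,(i,\tau)}=\mathbf 1[D_j\subseteq A_i]\;\mathbf 1[\nu_j\subseteq\tau].$$
The product of row $j$ with the nonzero vector $(a_iw_\tau)_{(i,\tau)\in I}$ is
$$\Big(\sum_i a_i\mathbf 1[D_j\subseteq A_i]\Big)\Big(\sum_\tau w_\tau\mathbf 1[\nu_j\subseteq\tau]\Big).$$
Suppose that both factors are nonzero. By (N2) for the old family, $D_j$ contains an induced copy of $Q-v$. By (1), $\nu_j$ is surjective. Some $y\in[m]$ is thus adjacent, within this block, to exactly the nodes of the copy that correspond to neighbors of $v$. This gives an induced $Q$ in $D$, a contradiction. Hence the vector lies in the kernel of $M$, and $\det M=0$. □

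### A.3. The determinant host

A **host** is a connected graph $W$ with types $\theta$ and a root $o$ that is alone in its type, such that the type-preserving automorphisms are transitive on each type. In a host, $\operatorname{dist}(o,x)$ is a function of $\theta(x)$. A **labeling** is a map $\lambda:V(W)\to\{0,1\}$.

**Lemma A.5.** *There is a host $W$ with labelings $\lambda_0,\lambda_1$ such that*

1. *$\operatorname{Cen}(W,(\theta,\lambda_0))=\operatorname{Cen}(W,(\theta,\lambda_1))$;*
2. *six iterations of 1-WL give $o$ different colors in these two colored graphs.*

*Proof.* Take a $B$-null family with $r\ge3$ and $U=[u]$. Let $\alpha$ range over the even permutations of $[r]$, let $i,j\in[r]$, and let $x,y\in[u]$. Create nodes
$$o,\quad g_\alpha,\quad g_{\alpha,i},\quad p_j,\quad (j,x),\quad (j,x,y),$$
with respective types $0,\ 1,\ (2,i),\ 3,\ (4,\theta(x)),\ (5,\theta(x))$. Add the fixed edges
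$$o\sim g_\alpha,\quad g_\alpha\sim g_{\alpha,i},\quad g_{\alpha,i}\sim p_{\alpha(i)},\quad p_j\sim(j,x),\quad (j,x)\sim(j,x,y).$$
For a permutation $\sigma$ of $[r]$, obtain $W_\sigma$ by also placing $A_{\sigma(j)}$ on each block $\{j\}\times U$. Let $\lambda$ equal $1$ on the leaves $(j,x,y)$ with $y\le x$, and $0$ elsewhere.

For an even permutation $\beta$, replacing $\alpha$ by $\beta\alpha$ and $j$ by $\beta(j)$ is an isomorphism
$$W_\sigma\to W_{\sigma\beta^{-1}}\tag{2}$$
that preserves both types and $\lambda$.

If we ignore $\lambda$, we can also apply (N1) within each block, with leaves following their parents. This gives type-preserving isomorphisms between all the $W_\sigma$ that fix every node outside the blocks and leaves. Composing them with (2) gives automorphisms that are transitive on the $g_\alpha$, on the $g_{\alpha,i}$ for each $i$, and, since $r\ge3$, on the $p_j$. Transitivity on the remaining types follows from (N1) and from permuting sibling leaves. Thus all $W_\sigma$ are copies of one host $W$. Let $\lambda_0$ and $\lambda_1$ be the labelings of $W$ obtained from $\lambda$ for one even and one odd $\sigma$.

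(1) By (2), the census of $(W_\sigma,(\theta,\lambda))$ depends only on the parity of $\sigma$. It suffices to show that, for every colored pattern $F$ and every color-preserving injection $\varphi$ of $V(F)$ into the common node set,
$$\sum_\sigma\operatorname{sgn}\sigma\;\mathbf 1[\varphi\text{ embeds }F\text{ in }W_\sigma]=0.$$
Let $D_j$ be the graph on $U$ formed by the edges of $F$ that $\varphi$ maps into block $j$. It is an induced subgraph of $F$ plus isolated nodes, so it is $B$-free. If some remaining edge of $F$ is not mapped to a fixed edge, all terms vanish. Otherwise, the sum is $\det(\mathbf 1[D_j\subseteq A_i])_{j,i}$, which is zero by (N2).

(2) We list what the 1-WL colors in $(W_\sigma,(\theta,\lambda))$ determine. After one iteration, $(j,x)$ knows $x$, the number of its leaves labeled $1$. After two, it knows the names of its neighbors in the block. After three, $p_j$ knows $A_{\sigma(j)}$, and hence $\sigma(j)$. After four, $g_{\alpha,i}$ knows $\sigma(\alpha(i))$. After five, $g_\alpha$ knows $\sigma\alpha$. After six, $o$ knows the parity of $\sigma$. □

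### A.4. Delaying the refinement

A **pair** $(R_0,R_1)$ consists of two connected rooted graphs with features, such that one function of the feature gives the distance to the root in both graphs. We call this distance the *depth* of a node.

The pair is **$h$-hidden** if $\operatorname{Cen}(R_0,c^j)=\operatorname{Cen}(R_1,c^j)$ for all $j<h$. In the interleaved case, it is **$h$-sealed** if it is $h$-hidden and $(R_0,b^h)\equiv_k(R_1,b^h)$. In the plain case, $h$-sealed just means $h$-hidden.

For a host $W$ and a labeling $\lambda$, let $W[\lambda]$ be the rooted product with a copy of $R_{\lambda(x)}$ at each $x$. We write its nodes as $(x,v)$ with $v\in V(R_{\lambda(x)})$, and give $(x,v)$ the feature $(\theta(x),b^0(v))$. The root of $W[\lambda]$ is the root of the copy at $o$. Its distance to $(x,v)$ is $\operatorname{dist}_W(o,x)+\operatorname{depth}(v)$, so any two graphs $W[\lambda],W[\lambda']$ again form a pair.

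Below, the colors of $v$ are computed in $R_{\lambda(x)}$ alone, and those of $(x,v)$ in $W[\lambda]$.

**Lemma A.6.** *Let $(R_0,R_1)$ be $h$-hidden and let $W$ be any host. The following hold with functions that do not depend on $\lambda$.*

1. *For $j\le h$, the color $b^j(x,v)$ is a function of $(\theta(x),b^j(v))$.*
2. *For $j<h$, the color $c^j(x,v)$ is a function of $(\theta(x),c^j(v))$. If the pair is $h$-sealed, this also holds for $j=h$.*

*Proof.* We compare a node $(x,v)$ of $W[\lambda]$ with a node $(x',v')$ of $W[\lambda']$, where $\theta(x)=\theta(x')$. Applying an automorphism of $W$, and changing $\lambda'$ accordingly, we may assume that $x'=x$. Statement (1) holds for $j=0$ by definition.

*From (1) to (2) for the same $j$.* Only the interleaved case needs proof. We have $(R_0,b^j)\equiv_k(R_1,b^j)$. For $j=h$ this is assumed. For $j<h$, the one-node patterns in the census show that the two graphs share a $k$-type.

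Suppose that $c^j(v)=c^j(v')$, and color both products by $(\theta,b^j)$. Duplicator plays a separate winning strategy between the two copies at each node of $W$, starting at $x$ with a pair on $v,v'$. In each round she names the union of the bijections. Roots are matched with roots, so edges between copies are preserved, and she wins. By (1), she also wins for the colorings $b^j$ of the products. Hence $c^j(x,v)=c^j(x,v')$.

*From (2) for $j<h$ to (1) for $j+1$.* Suppose that $b^{j+1}(v)=b^{j+1}(v')$. Then $v$ and $v'$ have the same depth and the same color $c^j$, so $c^j(x,v)=c^j(x,v')$. Color $W[\lambda]$ by
$$\kappa(y,w)=\big(\theta(y),\ c^j(w),\ \operatorname{dist}((x,v),(y,w))\big),$$
and define $\kappa'$ on $W[\lambda']$ in the same way from $(x,v')$. We compare the censuses of the two copies at $y$.

- If $y\ne x$, the last entry of $\kappa$ is $\operatorname{depth}(v)+\operatorname{dist}_W(x,y)+\operatorname{depth}(w)$. On these copies, $\kappa$ and $\kappa'$ are therefore the same function of $c^j(w)$. The censuses agree because the pair is $h$-hidden.
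- If $y=x$, the last entry is the distance within the copy. The censuses agree because $b^{j+1}(v)=b^{j+1}(v')$.

Lemma A.1 gives $\operatorname{Cen}(W[\lambda],\kappa)=\operatorname{Cen}(W[\lambda'],\kappa')$. Recoloring by (2) yields $b^{j+1}(x,v)=b^{j+1}(x,v')$. □

**Lemma A.7.** *Let $(R_0,R_1)$ be $h$-hidden, and let $\lambda_0,\lambda_1$ be labelings of any host $W$.*

1. *The pair $(W[\lambda_0],W[\lambda_1])$ is $h$-hidden.*
2. *It is $(h+1)$-hidden if $(R_0,R_1)$ is $h$-sealed and $\operatorname{Cen}(W,(\theta,\lambda_0))=\operatorname{Cen}(W,(\theta,\lambda_1))$.*
3. *Its members are non-isomorphic if $R_0\not\cong R_1$ and $(W,(\theta,\lambda_0))\not\cong(W,(\theta,\lambda_1))$.*

*Proof.* Color both products by $(x,v)\mapsto(\theta(x),c^j(v))$. For $j<h$, the census of the copy at $x$ depends only on $\theta(x)$. For $j=h$, it depends only on the type and label of $x$. Lemma A.1 therefore gives equal censuses of the products for $j<h$, and also for $j=h$ under the hypothesis of (2). Recoloring by Lemma A.6(2) proves (1) and (2).

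For (3), the features identify the roots of the copies. An isomorphism of the products thus induces a type-preserving automorphism of $W$. The copies are the components left after deleting the edges between their roots, so they are mapped to each other. Since $R_0\not\cong R_1$, the automorphism carries $\lambda_0$ to $\lambda_1$, a contradiction. □

### A.5. Proofs of Theorems 4.1 and 4.2

Let $W,\lambda_0,\lambda_1$ be as in Lemma A.5. Both proofs start from the same pair: $R_i$ is a single edge whose root has feature $*$ and whose other end has feature $i$. This pair is non-isomorphic and, vacuously, $0$-hidden.

*Proof of Theorem 4.1.* Replace the current pair by $(W[\lambda_0],W[\lambda_1])$ a total of $L+1$ times. By Lemmas A.5(1) and A.7(2), the final pair is $(L+1)$-hidden. The one-node patterns in its census show that the multisets of colors $c^L$ agree. Both graphs have $2|V(W)|^{L+1}$ nodes.

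One iteration of 1-WL separates the roots of the initial pair. Suppose that $t$ iterations separate the roots of the current pair. In $W[\lambda]$, an edge joins different copies exactly if both ends are roots of copies, and the features reveal this. Hence 1-WL simulates itself within each copy. After $t$ iterations, the root of the copy at $x$ knows $\theta(x)$ and $\lambda(x)$. By Lemma A.5(2), six further iterations separate the roots of the new pair.

The final roots are thus separated after $6L+7$ iterations. Their features identify them as the roots, so the two graphs are distinguished. Lemma A.2 removes the features and gives the stated bounds. □

For the interleaved algorithm we need a second host.

**Lemma A.8.** *For every $k\ge2$ there is a host $K$ with $O(k^2)$ nodes and labelings $\mu_0,\mu_1$ such that $(K,(\theta,\mu_0))\not\cong(K,(\theta,\mu_1))$, and such that $(K[\mu_0],K[\mu_1])$ is $h$-sealed whenever $(R_0,R_1)$ is $h$-hidden.*

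*Proof.* By (W2), choose non-isomorphic graphs $X_0\equiv_{2k}X_1$ with $N=O(k)$ nodes. They have equal color multisets, so we may place them on the same colored node set $[N]$.

The graph $K$ has a root adjacent to every $p\in[N]$. For each ordered pair $(p,p')$ with $p\ne p'$, it has a further node adjacent to $p$ and $p'$. The type of a node records which of these three kinds it is, and the colors of its indices. The color-preserving permutations of $[N]$ show that $K$ is a host. Let $\mu_i$ equal $1$ exactly on the nodes $(p,p')$ with $pp'\in E(X_i)$. An isomorphism of the labeled hosts would restrict to an isomorphism $X_0\to X_1$, so there is none.

The products are $h$-hidden by Lemma A.7(1). By Lemma A.6(1), it remains to show that they are $\equiv_k$ under the colors $(\theta(x),b^h(v))$.

Duplicator simulates the game on $X_0,X_1$, reserving two pebble pairs for each actual pair. When Spoiler lifts an actual pair, she lifts its two simulated pairs. Let $f$ be her next bijection in the simulation, and let $f_p$ be the following one if a pebble is placed on $p$. Necessarily $f_p(p)=f(p)$. The map
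$$o\mapsto o,\qquad p\mapsto f(p),\qquad(p,p')\mapsto(f(p),f_p(p'))$$
is thus a bijection of $V(K)$. It preserves types and carries $\mu_0$ to $\mu_1$, because her strategy preserves colors and edges. Corresponding copies are therefore identical, and she maps them to each other by the identity.

After Spoiler's choice, she places simulated pebbles on the indices of the chosen copy. Equality and adjacency in $K$ depend only on the kinds of the nodes and on equalities between their indices. She preserves these, and hence wins. □

*Proof of Theorem 4.2.* Given a non-isomorphic $h$-hidden pair, apply Lemma A.8 to obtain an $h$-sealed pair. Then apply the host $W$, which gives an $(h+1)$-hidden pair by Lemma A.7(2). Both steps preserve non-isomorphism by Lemma A.7(3).

After $L+1$ repetitions, the multisets of colors $c^L$ agree, and each graph has $n=2(|V(W)|\,|V(K)|)^{L+1}$ nodes. Lemma A.2 gives graphs without features on at most $3n^2\le(Ck)^{4(L+1)}\le(Ck)^{8L}$ nodes, where $C$ depends only on $B$. □

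### A.6. Proof of Theorem 4.5

Take an omitted forest and join a new node to one node of each component. Then attach a leaf to every node of even degree. The result is a tree $T$ that contains the forest as an induced subgraph and has only odd degrees. We may take $B=T$.

Identify $V(T)$ with $\mathbb Z_q$ arbitrarily, orient the edges of $T$, and put $s=q+1$. Write $\varepsilon(\sigma)\in\mathbb Z_2$ for the parity of $\sigma\in S_s$.

*Construction.* For $t\in\mathbb Z_q$, $i\in[s]$, $a\in\mathbb Z_2$ and $\sigma\in S_s$, create nodes
$$x(t,i),\quad z(t,a),\quad g(t,\sigma,a),\quad g(t,\sigma,a,i),$$
with respective features $(x,t)$, $(z,t)$, $(g,t)$ and $(g,t,i)$. Add the following fixed edges.

- Join $g(t,\sigma,a)$ to $z(t,a)$, to $z(t+1,a+\varepsilon(\sigma))$, and to every $g(t,\sigma,a,i)$.
- Join $g(t,\sigma,a,i)$ to $x(t,\sigma(i))$.
- Add an apex with its own feature, adjacent to all other nodes.

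For $\pi=(\pi_e)\in S_s^{E(T)}$, obtain $G_\pi$ by also joining $x(t,i)$ to $x(t',\pi_e(i))$ for every $e=(t,t')$ and every $i$. Put $\varepsilon(\pi)=\sum_e\varepsilon(\pi_e)$.

*Isomorphisms.* Let $\alpha_t\in S_s$ and $\beta_t\in\mathbb Z_2$ satisfy
$$\beta_{t+1}=\beta_t+\varepsilon(\alpha_t)\qquad\text{for all }t\in\mathbb Z_q.\tag{3}$$
Consider the map that fixes the apex and sends
$$x(t,i)\mapsto x(t,\alpha_t i),\qquad z(t,a)\mapsto z(t,a+\beta_t),\qquad g(t,\sigma,a)\mapsto g(t,\alpha_t\sigma,a+\beta_t),$$
and $g(t,\sigma,a,i)\mapsto g(t,\alpha_t\sigma,a+\beta_t,i)$. It is an isomorphism $G_\pi\to G_{\pi'}$, where
$$\pi'_e=\alpha_{t'}\,\pi_e\,\alpha_t^{-1}\qquad\text{for }e=(t,t').\tag{4}$$

Conversely, every isomorphism $G_\pi\to G_{\pi'}$ has this form. Its action on the $x$- and $z$-nodes defines $\alpha_t$ and $\beta_t$, and these determine its action on the $g$-nodes. The edges to the nodes $z(t+1,\cdot)$ then force (3), and the matchings force (4).

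Since all degrees of $T$ are odd, (4) gives
$$\varepsilon(\pi')=\varepsilon(\pi)+\sum_t\varepsilon(\alpha_t).\tag{5}$$
The last sum vanishes by (3). Hence $G_\pi\not\cong G_{\pi'}$ if the parities differ.

Suppose that the parities agree, and prescribe $\alpha_t$ and $\beta_t$ arbitrarily at one index $t$. As $T$ is a tree, (4) has a unique solution for the other permutations. Their parities sum to zero by (5), so (3) has a solution as well. This has two consequences:

- **(a)** if $\varepsilon(\pi)=\varepsilon(\pi')$, then every node is fixed by some isomorphism $G_\pi\to G_{\pi'}$;
- **(b)** the automorphisms of $G_\pi$ are transitive on each feature class.

*The census does not depend on $\pi$.* Fix a node $v$ and a colored pattern $(F,\gamma)$. Let $n_\pi$ be its entry in $\operatorname{Cen}(G_\pi,(c^0,\operatorname{dist}(v,\cdot)))$. By (a), $n_\pi$ depends only on $\varepsilon(\pi)$. Both parities occur equally often, so it suffices to prove
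$$\sum_\pi(-1)^{\varepsilon(\pi)}n_\pi=0.$$

Because of the apex, the distances from $v$ are determined by its neighborhood $N$. Group the contributions to the sum by $N$ and by the injection $\varphi$ of $V(F)$ into the common node set. In a nonempty group, the only condition on $\pi$ is that $G_\pi$ contain the edges $\varphi(E(F))$ and the edges from $v$ to $N$. Indeed, the degree of $v$ does not depend on $\pi$, so its neighborhood is then exactly $N$. The condition says that each $\pi_e$ extends a certain partial injection $\eta_e$. The group therefore contributes
$$\prod_{e\in E(T)}\ \sum_{\pi_e\supseteq\eta_e}(-1)^{\varepsilon(\pi_e)}.\tag{6}$$

Choose one $\pi$ in the group. The $x$-nodes of $G_\pi$ induce $s$ disjoint copies of $T$. Each copy has an edge outside $\varphi(E(F))$, since otherwise the preimage of its nodes would induce $T$ in $F$. At least $q$ copies avoid $v$, and $T$ has only $q-1$ edges. Two of these copies thus have an unused edge over the same $e\in E(T)$.

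It follows that $\eta_e$ is undefined at two or more points. Exchanging the values at two such points pairs its even extensions with its odd ones. The corresponding factor of (6) is zero, as required.

*Conclusion.* Together with (b), this shows that $\operatorname{Cen}(G_\pi,(c^0,\operatorname{dist}(v,\cdot)))$ depends only on the feature of $v$. By recoloring and induction on $j$, the color $c^j(v)$ is a function of the feature of $v$, and this function is the same for all $\pi$. All graphs $G_\pi$ have the same multiset of features, so no iteration distinguishes them. Choosing one even and one odd $\pi$ and applying Lemma A.2 completes the proof. □
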